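\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Nearly optimal component-wise frequency selection\\ for tensor neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frequency-adaptive tensor neural networks choose the frequencies for each coordinate from the $R$ component functions of that coordinate, keeping the $M$ largest Fourier coefficients of each. Here $R=r$ for the CP format of rank $r$, and $R=r^2$ for the tensor train format. We ask how far any deterministic component-wise rule can improve on this choice, as measured by the $L^2$ error of Fourier truncation. For $r\geq2$ and dimension $d\geq3$, we prove that at least $R(s+1)-1$ frequencies per coordinate are needed in the worst case to match the best product grid with $s$ frequencies per coordinate. With fewer than $Rs$, the retained energy can be exponentially small in $d$. We then construct a rule that matches the best such grid, with constant one and in every dimension, using fewer than $R(s+3/2)$ frequencies. At the existing budget $RM$, grids of side $M-2$ can therefore always be matched, and grids of side $M$ cannot. The largest-coefficient rule can fail to match a single frequency, whatever the value of $M$.
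\end{abstract}

\section{Introduction}

Tensor neural networks (TNNs) represent a function of many variables through products of networks in one variable, and have become a practical tool for high-dimensional partial differential equations \cite{wang,vemuri}. Like other networks, they learn oscillatory features slowly \cite{rahaman,xu}. Fourier feature mappings reduce this difficulty when suitable frequencies are supplied \cite{tancik}. In low dimensions, such frequencies can be read from the Discrete Fourier Transform (DFT) of a preliminary solution \cite{hyz}, but the cost of that transform grows exponentially with the dimension $d$.

Huang, Qiu and You \cite{hqy} avoid this cost by transforming only the component functions. They prove that the spectrum of a network lies in the Cartesian product of the unions of the component spectra. Their algorithm keeps the $M$ largest coefficients of each of the $R$ components in a direction, and thus uses up to $RM$ frequencies per direction. The inclusion theorem does not control this truncation. The authors observe that dominant frequencies may be lost, and suggest increasing $M$. It remains to determine what a given number of frequencies can guarantee, under their rule or under any other rule that examines one direction at a time. Methods that search for large entries of a low-rank tensor \cite{grasedyck,xiao} use all directions together and address a different problem.

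The question leads to the selection of rows of a matrix with $R$ columns. The closest result is the maximum-volume theorem of Mikhalev and Oseledets \cite{mo}; see also the work on volumetric spanners \cite{hk,bmv}. It yields $2R-1$ coordinates that carry at least the energy of the largest coordinate of every vector in an $R$-dimensional space. Applying it $s$ times, in the manner of peeling \cite{ahy}, covers the $s$ largest coordinates with a set of size $(2R-1)s$. Clarkson, Wang and Woodruff \cite{cww} find $\widetilde O(Rs)$ coordinates that contain every entry of modulus greater than one, for all vectors $y$ in the space with $\sum_k\min(y_k^2,1)\leq s$. Their sum runs over all coordinates, whereas our problem requires a lower bound for the sum over the selected ones. Related results on top-$s$ norms \cite{wy}, common approximate supports \cite{beretta} and fault-tolerant coresets \cite{pss} allow a distortion or a reweighting of the selected rows.

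In this work, we determine the required number of frequencies up to an additive term of about $R/2$. Let $m_*(R,s)$ be the least number of frequencies per direction with which a deterministic component-wise rule always has an $L^2$ truncation error no larger than that of the best product grid of side $s$. For canonical polyadic (CP) networks with $R=r\geq2$ and $d\geq2$, and for tensor train (TT) networks with $R=r^2\geq4$ and $d\geq3$, we prove
\begin{equation}\label{eq:main}
R(s+1)-1\ \leq\ m_*(R,s)\ <\ R\Big(s+\frac32\Big).
\end{equation}
The lower bound comes from an explicit space in which each of $R(s+1)-1$ frequencies is indispensable. Below $Rs$ frequencies, every such rule can lose all but an exponentially small fraction of the energy. The upper bound rests on a statement about subspaces: each $R$-dimensional subspace of $\ell^2$ has one set of fewer than $R(s+3/2)$ coordinates that is at least as accurate as best $s$-term approximation for all of its vectors. To our knowledge this statement is new. For large $R$ and $s$ it halves the bound obtained by peeling, and \eqref{eq:main} shows that both the term $Rs$ and the order of the remainder are optimal. These results concern the selection step and make no claim about subsequent training.

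The paper proceeds as follows. Section~\ref{sec:setting} defines the selection problem and gives a counterexample for the largest-coefficient rule. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} constructs the new rule. Section~\ref{sec:examples} evaluates the bounds at the budget used in \cite{hqy}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Tensor Neural Networks and their Frequency Selection}\label{sec:setting}

To compare selection rules, we need to specify the information available to them and the accuracy they should reach. Subsection~\ref{sec:rules} fixes both. Subsection~\ref{sec:top} shows that ranking the coefficients of individual components does not reach this accuracy.

\subsection{Component-wise Selection Rules}\label{sec:rules}

A CP network of rank $r$ and a TT network of rank $r$ on $[0,1]^d$ have the forms
\begin{equation*}
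F(\bm x)=\sum_{\alpha=1}^r\prod_{i=1}^d f_i(x_i,\alpha),
\qquad
F(\bm x)=\mathbf A_1(x_1)\mathbf A_2(x_2)\cdots\mathbf A_d(x_d).
\end{equation*}
The core $\mathbf A_1$ is a row of length $r$, the core $\mathbf A_d$ is a column of length $r$, and the other cores are $r\times r$ matrices. The \emph{components} in direction $i$ are the functions $f_i(\cdot,\alpha)$ or the entries of $\mathbf A_i$. We allow them to be arbitrary elements of $L^2(0,1)$. There are at most $R$ of them, where $R=r$ for CP and $R=r^2$ for TT. If $U_i$ denotes their span, then
\[
F\in\mathcal U:=U_1\otimes\cdots\otimes U_d .
\]

Write $\varphi_k(x)=\mathrm e^{2\pi\mathrm ikx}$, and let $\|\cdot\|$ be the $L^2$ norm. For a set $\mathbb K$ of frequencies, $P_{\mathbb K}$ is the orthogonal projection onto the corresponding Fourier modes. An \emph{$s$-grid} is a set $\mathbb S=S_1\times\cdots\times S_d\subset\mathbb Z^d$ with $|S_i|\leq s$ for all $i$. Throughout, $s$ is a positive integer. The best error and the best retained energy over $s$-grids are
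\begin{equation*}
E_s(F)=\inf_{\mathbb S}\|F-P_{\mathbb S}F\|,
\qquad
Q_s(F)=\sup_{\mathbb S}\|P_{\mathbb S}F\|^2=\|F\|^2-E_s(F)^2 .
\end{equation*}
Any $s$ frequency vectors lie in an $s$-grid, so $E_s(F)$ is at most the error of best $s$-term Fourier approximation. For $d=1$ the two errors coincide.

\begin{definition}
A \emph{component-wise rule with budget $m$} is a deterministic map that produces a set $B_i\subset\mathbb Z$ with $|B_i|\leq m$ from $i$, $d$ and the components in direction $i$. Its output is the grid $\mathbb B=B_1\times\cdots\times B_d$. The rule \emph{matches $s$-grids} if
\[
\|F-P_{\mathbb B}F\|\leq E_s(F),\qquad\text{equivalently}\qquad\|P_{\mathbb B}F\|^2\geq Q_s(F),
\]
for every network $F$ of the given format, rank and dimension.
\end{definition}

No limit is placed on the computation performed within a direction. The selection step of \cite[Algorithm~2]{hqy}, which we call the \emph{top-$M$ rule}, is a component-wise rule with budget $RM$.

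\subsection{Failure of the Top-$M$ Rule}\label{sec:top}

Fix $M\geq1$, $d\geq2$ and $\delta>0$, and let $g=2\sum_{k=1}^M\varphi_k$. Consider the CP network of rank two with components
\[
f_1(\cdot,1)=g+\varphi_{M+1},\quad f_1(\cdot,2)=-g,
\qquad
f_i(\cdot,1)=1,\quad f_i(\cdot,2)=1+\delta\varphi_1\quad(i\geq2).
\]
Its output is
\begin{equation}\label{eq:toy}
F(\bm x)=\varphi_{M+1}(x_1)-g(x_1)\Big(\prod_{i=2}^d\big(1+\delta\varphi_1(x_i)\big)-1\Big).
\end{equation}
The second term is orthogonal to the first and has squared norm $\Delta=4M((1+\delta^2)^{d-1}-1)$. The top-$M$ rule returns $B_1=\{1,\dots,M\}$. Hence
\[
\|F\|^2=1+\Delta,\qquad \|P_{\mathbb B}F\|^2\leq\Delta,\qquad E_1(F)^2\leq\Delta .
\]
As $\delta\to0$, one frequency carries almost all of the energy, while the selected grid carries almost none. Thus no value of $M$ makes the top-$M$ rule match $1$-grids.

The cause is cancellation between the two rank-one terms. For $d\geq3$ it cannot be removed by choosing another decomposition of rank two. The two components in each direction are linearly independent, so the decomposition is unique up to scaling and order \cite{sb}.

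\section{Lower Bounds for Frequency Capture}\label{sec:lower}

We now turn to obstructions that affect every component-wise rule. We first construct a difficult space of functions of one variable, and then place it inside CP and TT networks.

\subsection{A Space in which Every Frequency is Needed}

A space spanned by $R$ functions with disjoint spectra of size $s$ requires $Rs$ frequencies. The next construction joins these functions along a tree, so that each of the $R-1$ edges forces one more frequency. The freedom to choose the tree will be used for the TT format.

\begin{lemma}\label{lem:tree}
Let $R\geq2$, and choose $\pi(\alpha)\in\{1,\dots,\alpha-1\}$ for $\alpha=2,\dots,R$. There exist trigonometric polynomials $f_1,\dots,f_R$ and $\gamma<1$ with the following property. For every $B\subset\mathbb Z$ with $|B|\leq R(s+1)-2$, there is a nonzero function $f$, equal to $f_1$ or of the form $f_\alpha+tf_{\pi(\alpha)}$ with $t\in\mathbb R$, such that
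\[
\|P_Bf\|^2\leq\gamma\,Q_s(f).
\]
\end{lemma}

\begin{proof}
Choose disjoint sets $I_1,\dots,I_R\subset\mathbb Z$ of size $s$, and distinct frequencies $k_2,\dots,k_R$ outside them. Put $\eta=1/(s+2)\leq1/3$. Define the $f_\alpha$ by the identity
\[
\sum_{\alpha=1}^Rc_\alpha f_\alpha
=\sum_{\alpha=1}^Rc_\alpha\sum_{k\in I_\alpha}\varphi_k
+\sum_{\alpha=2}^R\big(c_\alpha+\eta^\alpha c_{\pi(\alpha)}\big)\varphi_{k_\alpha}.
\]
We claim that each of the $R(s+1)-1$ frequencies $j$ appearing here admits a function $f$ of the stated form with
\begin{equation}\label{eq:witness}
|\hat f(j)|^2>E_s(f)^2 .
\end{equation}
For $j\in I_1$, take $f=f_1$. Keeping $I_1$ gives $E_s(f)^2\leq\sum_{\beta\geq2}\eta^{2\beta}<1=|\hat f(j)|^2$.

For $\alpha\geq2$, take $f=f_\alpha+tf_{\pi(\alpha)}$ with $|t|=\eta^{\alpha+1}$. Its coefficients are $1$ on $I_\alpha$ and $1+\eta^\alpha t$ at $k_\alpha$. Its other nonzero coefficients are:
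\begin{itemize}
\item $t$ on $I_{\pi(\alpha)}$, and also at $k_{\pi(\alpha)}$ if $\pi(\alpha)\geq2$;
\item $\eta^\beta t$ at $k_\beta$, when $\beta\neq\alpha$ and $\pi(\beta)=\pi(\alpha)$;
\item $\eta^\beta$ at $k_\beta$, when $\pi(\beta)=\alpha$, which forces $\beta>\alpha$.
\end{itemize}
Let $\omega$ be the sum of the squares of these other coefficients. Then
\begin{equation}\label{eq:omega}
\omega+\eta^{2\alpha}t^2
\leq(s+2)t^2+2\eta^{2\alpha+2}
=\eta^{2\alpha+1}(1+2\eta)
<2\eta^\alpha|t| .
\end{equation}
If $j=k_\alpha$, choose $t>0$ and keep $k_\alpha$ together with $s-1$ elements of $I_\alpha$. By \eqref{eq:omega},
\[
E_s(f)^2\leq1+\omega<(1+\eta^\alpha t)^2=|\hat f(j)|^2 .
\]
If $j\in I_\alpha$, choose $t<0$ and keep $I_\alpha$. Again by \eqref{eq:omega},
\[
E_s(f)^2\leq(1-\eta^\alpha|t|)^2+\omega<1=|\hat f(j)|^2 .
\]
This proves \eqref{eq:witness}. Let $\gamma$ be the largest of the finitely many ratios $(\|f\|^2-|\hat f(j)|^2)/Q_s(f)$ obtained in this way. Then $\gamma<1$. The set $B$ omits at least one $j$, and the corresponding $f$ has the required property.
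\end{proof}

\subsection{Lower Bounds for CP and TT Networks}

A component-wise rule fixes $B_i$ without knowing how the other directions combine the components in direction $i$. Those directions can therefore be used to select a combination that the rule has served badly.

\begin{theorem}\label{thm:lower}
Let $r\geq2$. Consider either CP networks with $d\geq2$, $R=r$ and $q=d-1$, or TT networks with $d\geq3$, $R=r^2$ and $q=\lfloor(d-1)/2\rfloor$. Fix a component-wise rule with budget $m$.
\begin{enumerate}
\item[(i)] If $m\leq R(s+1)-2$, the rule does not match $s$-grids. In the TT case there are $\gamma=\gamma(r,s)<1$ and a nonzero network $F$ with $\|P_{\mathbb B}F\|^2\leq\gamma^qQ_s(F)$.
\item[(ii)] If $m<Rs$, there is a nonzero network $F$ whose spectrum lies in an $s$-grid and for which
\[
\|P_{\mathbb B}F\|^2\leq\Big(\frac m{Rs}\Big)^q\|F\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
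We begin with the CP format. For (i), use the functions of Lemma~\ref{lem:tree} in direction $1$. This determines $B_1$, and the lemma supplies $f=\sum_\alpha c_\alpha f_\alpha$. Use the constants $c_\alpha$ in direction $2$ and the constant $1$ in all later directions. Then $F(\bm x)=f(x_1)$ and
\[
\|P_{\mathbb B}F\|^2\leq\|P_{B_1}f\|^2<Q_s(f)=Q_s(F).
\]

For (ii), let $g_\alpha=\sum_{k\in I_\alpha}\varphi_k$, where $I_1,\dots,I_R$ are disjoint sets of size $s$. Use these components in directions $1,\dots,q$. Since $\sum_\alpha\sum_{i\leq q}|B_i\cap I_\alpha|\leq qm$, some $\alpha$ satisfies $\sum_{i\leq q}|B_i\cap I_\alpha|\leq qm/R$. In direction $d$, let component $\alpha$ be $1$ and the others be $0$. Then $F=\prod_{i\leq q}g_\alpha(x_i)$, and the arithmetic--geometric mean inequality gives
\[
\frac{\|P_{\mathbb B}F\|^2}{\|F\|^2}\leq\prod_{i=1}^q\frac{|B_i\cap I_\alpha|}{s}\leq\Big(\frac m{Rs}\Big)^q .
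\]

For the TT format, identify $\{1,\dots,R\}$ with the pairs $(a,b)\in\{1,\dots,r\}^2$ in lexicographic order. Set $\pi(a,b)=(a,b-1)$ for $b>1$, and $\pi(a,1)=(a-1,1)$ for $a>1$. Let $\mathbf A(x)=(f_{(a,b)}(x))$ be the matrix of the functions in Lemma~\ref{lem:tree}. Every function $f$ supplied by that lemma involves only one row or one column of $\mathbf A$. It therefore has the form $\xi^{\mathsf T}\mathbf A\zeta$ with $\xi,\zeta\in\mathbb R^r$.

Use $\mathbf A$ as the core in directions $2,4,\dots,2q$. This determines the sets $B_{2l}$. For each $l$, take the function $h_l=\xi_l^{\mathsf T}\mathbf A\zeta_l$ supplied for $B_{2l}$. Choose the constant cores
\[
\mathbf A_1=\xi_1^{\mathsf T},\qquad\mathbf A_{2l+1}=\zeta_l\xi_{l+1}^{\mathsf T}\quad(1\leq l<q),
\]
and choose the remaining one or two cores to be constant with product $\zeta_q$. Then $F=\prod_{l=1}^qh_l(x_{2l})$, and
\[
\|P_{\mathbb B}F\|^2\leq\prod_{l=1}^q\|P_{B_{2l}}h_l\|^2\leq\gamma^q\prod_{l=1}^qQ_s(h_l)=\gamma^qQ_s(F).
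\]
This proves (i). For (ii), repeat the construction with $\mathbf A=(g_{(a,b)})$, taking for $h_l$ an entry whose spectrum meets $B_{2l}$ in at most $m/R$ points.
\end{proof}

Part (ii) shows that a budget below $Rs$ brings back the curse of dimensionality. For fixed $r$, $s$ and $m<Rs$, the relative error tends to one as $d$ grows, although an $s$-grid represents the network exactly.

\begin{remark}
The restriction to component-wise rules is essential. A rule that uses the whole network can keep the $s$ frequencies of largest marginal energy in each direction. The standard argument for the higher-order singular value decomposition \cite{hosvd} then bounds its error by $\sqrt d\,E_s(F)$. Such a grid is adapted to one function $F$. For a grid that must match $s$-grids on all of $\mathcal U$, the bound $R(s+1)-1$ follows from Lemma~\ref{lem:tree} however the grid is computed.
\end{remark}

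\section{Frequency Selection with a Nearly Optimal Budget}\label{sec:upper}

In this section we construct a rule that depends only on the spaces $U_i$, so cancellation between components does not affect its guarantee. Like the exchange methods of \cite{mo,madan,bmv}, it performs a local search on a log-determinant. We modify the determinant to limit the influence of any one frequency. Subsection~\ref{sec:volume} defines the resulting potential, Subsection~\ref{sec:moves} estimates its change under deletion and insertion, and Subsection~\ref{sec:algorithm} derives the rule.

\subsection{A Reweighted Volume}\label{sec:volume}

Fix a finite set $\Lambda$, vectors $v_k\in\mathbb C^R$ for $k\in\Lambda$, and $\varepsilon>0$. For $B\subset\Lambda$ and weights $w\in(0,1]^B$, define
\[
G_B(w)=\varepsilon I+\sum_{k\in B}w_kv_kv_k^*,
\qquad
\ell_k(B,w)=w_kv_k^*G_B(w)^{-1}v_k .
\]
The numbers $\ell_k$ are regularized leverage scores. They satisfy
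\begin{equation}\label{eq:trace}
\sum_{k\in B}\ell_k(B,w)=R-\varepsilon\operatorname{tr}G_B(w)^{-1}<R .
\end{equation}
For $\tau>0$, put
\[
L_\tau(B,w)=\tau\log\det G_B(w)-\sum_{k\in B}\log w_k .
\]
Part (a) of the following lemma is a regularized form of the reweighting theorem of Cohen et al.\ \cite{cohen}. We include its short proof.

\begin{lemma}\label{lem:weights}
The function $L_\tau(B,\cdot)$ attains its minimum on $(0,1]^B$. Every minimizer $w$ has the following properties.
\begin{enumerate}
\item[(a)] For each $k\in B$ we have $\ell_k(B,w)\leq1/\tau$, with equality if $w_k<1$.
\item[(b)] If $y\in(0,1]^B$ satisfies $\ell_k(B,y)\leq1/\tau$ for all $k\in B$, then $y_k\leq w_k$ for all $k\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\det G_B(w)\geq\varepsilon^R$, the function tends to infinity when any weight tends to zero. The minimum is therefore attained. The derivative with respect to $\log w_k$ is $\tau\ell_k(B,w)-1$, which gives (a).

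For (b), suppose that $\lambda=\max_ky_k/w_k>1$, with the maximum attained at $j$. Then $w_j<1$, so $\ell_j(B,w)=1/\tau$ and $v_j\neq0$. Moreover,
\[
\lambda G_B(w)-G_B(y)\succeq(\lambda-1)\varepsilon I\succ0 .
\]
Hence $G_B(y)^{-1}\succ\lambda^{-1}G_B(w)^{-1}$. Since $y_j=\lambda w_j$, we obtain $\ell_j(B,y)>\ell_j(B,w)=1/\tau$, a contradiction.
\end{proof}

From now on, set
\begin{equation*}
\sigma=s+\frac12,\qquad\theta=\frac{2s+2}{2s+3}<1,\qquad\Phi(B)=\min_{w\in(0,1]^B}L_\sigma(B,w).
\end{equation*}
We also need a second expression for the potential $\Phi$. For $t\geq0$, let
\[
\rho(t)=\min_{0<w\leq1}(wt-\log w)=
\begin{cases}t,&t\leq1,\\1+\log t,&t>1.\end{cases}
\]
This function is nonnegative and increasing, with $\rho'(t)=\min(1,1/t)$. For positive definite $A$, define
\[
J_B(A)=\varepsilon\operatorname{tr}A+\sum_{k\in B}\rho(v_k^*Av_k)-\sigma\log\det A .
\]
It is the objective of a regularized Huber-type estimator of scatter \cite{maronna}. For $G\succ0$, the expression $\operatorname{tr}(AG)-\sigma\log\det A$ is minimized at $A=\sigma G^{-1}$. Its minimum is $\sigma\log\det G+\kappa$, where $\kappa=R\sigma(1-\log\sigma)$. Minimizing $\operatorname{tr}(AG_B(w))-\sigma\log\det A-\sum_k\log w_k$ over $A$ and $w$ in the two possible orders gives
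\begin{equation}\label{eq:dual}
\Phi(B)+\kappa=\min_{A\succ0}J_B(A),
\end{equation}
and the minimum is attained. In particular, $\Phi$ is nondecreasing under inclusion.

\subsection{Deleting and Inserting a Frequency}\label{sec:moves}

The first estimate says that a large set always has an element that is cheap to delete. We locate this element using weights at level $\sigma+1$, and estimate its cost at level $\sigma$.

\begin{lemma}\label{lem:delete}
If $|B|\geq R(s+3/2)$, there is $j\in B$ with $\Phi(B)-\Phi(B\setminus\{j\})\leq\theta$.
\end{lemma}

\begin{proof}
Let $y$ minimize $L_{\sigma+1}(B,\cdot)$. Since $|B|\geq R(\sigma+1)$, equation \eqref{eq:trace} gives $j\in B$ with $\ell_j(B,y)<1/(\sigma+1)$. By Lemma~\ref{lem:weights}(a), $y_j=1$. Thus $v_jv_j^*\preceq G_B(y)/(\sigma+1)$. Put $D=B\setminus\{j\}$ and restrict $y$ to $D$. Then
\[
G_D(y)\succeq\frac\sigma{\sigma+1}G_B(y).
\]
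Together with Lemma~\ref{lem:weights}(a), this yields
\[
\ell_k(D,y)\leq\frac1\sigma\quad(k\in D),
\qquad
v_j^*G_D(y)^{-1}v_j\leq\frac1\sigma .
\]
Now let $w$ minimize $L_\sigma(D,\cdot)$. Lemma~\ref{lem:weights}(b) gives $G_D(w)\succeq G_D(y)$, so $v_j^*G_D(w)^{-1}v_j\leq1/\sigma$. Extend $w$ to $B$ by $w_j=1$. The rank-one determinant formula gives
\[
\Phi(B)\leq L_\sigma(B,w)=\Phi(D)+\sigma\log\big(1+v_j^*G_D(w)^{-1}v_j\big)\leq\Phi(D)+\sigma\log\Big(1+\frac1\sigma\Big).
\]
Finally, the trapezoidal bound for the convex function $1/t$ on $[\sigma,\sigma+1]$ shows that
\[
\sigma\log\Big(1+\frac1\sigma\Big)\leq\frac{2\sigma+1}{2\sigma+2}=\theta .\qedhere
\]
\end{proof}

The second estimate says that inserting a poorly represented frequency gains strictly more than $\theta$. Its proof reduces the matrix problem \eqref{eq:dual} to one scalar variable.

\begin{lemma}\label{lem:insert}
Let $j\in\Lambda\setminus B$ and $c\in\mathbb C^R$, and write $a_k=|v_k^*c|^2$. If
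\begin{equation}\label{eq:poor}
\varepsilon|c|^2+\sum_{k\in B}\min(a_k,a_j)<s\,a_j,
\end{equation}
then $\Phi(B\cup\{j\})-\Phi(B)\geq1$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:poor} forces $a_j>0$, so we may scale $c$ to have $a_j=1$. Let $H=\{k\in B:a_k\geq1\}$ and $n=s-|H|$. Then \eqref{eq:poor} becomes
\begin{equation}\label{eq:light}
\varepsilon|c|^2+\sum_{k\in B\setminus H}a_k<n .
\end{equation}
In particular, $n\geq1$. Put $b=\sigma-|H|=n+1/2$.

Let $A$ minimize $J_{B\cup\{j\}}$, and set $z_0=1/(c^*A^{-1}c)$. The Cauchy--Schwarz inequality gives $A\succeq z_0cc^*$. For $z\geq z_0$, the matrix $A_z=A+(z-z_0)cc^*$ therefore satisfies
\begin{equation}\label{eq:path}
v_k^*A_zv_k\geq za_k,\qquad\det A_z=\frac z{z_0}\det A .
\end{equation}
By \eqref{eq:dual} and $v_j^*Av_j\geq z_0$, we have, for every $z\geq z_0$,
\begin{equation}\label{eq:gain}
\Phi(B\cup\{j\})-\Phi(B)\geq\rho(z_0)+J_B(A)-J_B(A_z).
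\end{equation}
If $z_0\geq1$, the choice $z=z_0$ proves the lemma.

Suppose that $z_0<1$. Use $\rho'(t)\leq1/t$ for $k\in H$, and $\rho'(t)\leq1$ for $k\in B\setminus H$. Equations \eqref{eq:light} and \eqref{eq:path} give
\[
\frac{\mathrm d}{\mathrm dz}J_B(A_z)
=\varepsilon|c|^2+\sum_{k\in B}\rho'(v_k^*A_zv_k)a_k-\frac\sigma z
\leq n+\frac{|H|-\sigma}z=n-\frac bz .
\]
Integrate from $z_0$ to $b/n>1$ and substitute into \eqref{eq:gain}. This yields
\[
\Phi(B\cup\{j\})-\Phi(B)\geq(n+1)z_0+b\log\frac b{nz_0}-b .
\]
As a function of $z_0>0$, the right side is smallest at $z_0=b/(n+1)$. Its value there is
\[
\Big(n+\frac12\Big)\log\Big(1+\frac1n\Big)\geq1,
\]
by the midpoint bound for the convex function $1/t$ on $[n,n+1]$.
\end{proof}

The last inequality explains the choice $\sigma=s+1/2$: it gives the same lower bound for the gain for every possible size of $H$.

\subsection{The Selection Algorithm}\label{sec:algorithm}

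Algorithm~\ref{alg} applies the two operations until neither is available.

\begin{algorithm}[ht]
\caption{Frequency selection in one direction}\label{alg}
\textbf{Require:} vectors $(v_k)_{k\in\Lambda}$, an integer $s\geq1$, and $\varepsilon>0$.
\begin{algorithmic}[1]
\State \textbf{Initialize:} $B=\Lambda$.
\State \textbf{Deletion:} if some $j\in B$ has $\Phi(B)-\Phi(B\setminus\{j\})\leq\theta$, remove the first such $j$ and repeat this step.
\State \textbf{Insertion:} if some $j\in\Lambda\setminus B$ has $\Phi(B\cup\{j\})-\Phi(B)\geq1$, add the first such $j$ and return to step 2.
\end{algorithmic}
\textbf{Output:} $B$.
\end{algorithm}

\begin{lemma}\label{lem:algorithm}
Algorithm~\ref{alg} stops after at most $(4s+5)|\Lambda|$ updates. Its output satisfies $|B|<R(s+3/2)$ and
\begin{equation}\label{eq:regularized}
\varepsilon|c|^2+\sum_{k\in B}\min\big(|v_k^*c|^2,|v_j^*c|^2\big)\geq s|v_j^*c|^2
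\qquad(c\in\mathbb C^R,\ j\in\Lambda\setminus B).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $N_+$ insertions and $N_-$ deletions have been made. Then $N_-\leq|\Lambda|+N_+$. Since $\Phi$ is nondecreasing under inclusion,
\[
0\geq\Phi(B)-\Phi(\Lambda)\geq N_+-\theta N_-\geq(1-\theta)N_+-\theta|\Lambda| .
\]
Hence $N_+\leq(2s+2)|\Lambda|$ and $N_++N_-\leq(4s+5)|\Lambda|$. At termination, Lemma~\ref{lem:delete} gives the size bound and Lemma~\ref{lem:insert} gives \eqref{eq:regularized}.
\end{proof}

We next remove the regularization and the restriction to finitely many frequencies.

\begin{theorem}\label{thm:one}
Let $R,s\geq1$, and let $U\subset L^2(0,1)$ be a subspace of dimension at most $R$. There is $B\subset\mathbb Z$ with $|B|<R(s+3/2)$ such that
\[
\|P_Bf\|\geq\|P_Sf\|\qquad\text{for all }f\in U\text{ and all }S\subset\mathbb Z\text{ with }|S|\leq s .
\]
\end{theorem}

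\begin{proof}
The case $U=\{0\}$ is trivial. Otherwise, after decreasing $R$ if necessary, choose an orthonormal basis $\psi_1,\dots,\psi_R$ of $U$. Set $v_k^*=(\hat\psi_1(k),\dots,\hat\psi_R(k))$. Then $f=\sum_\alpha c_\alpha\psi_\alpha$ satisfies $\hat f(k)=v_k^*c$ and $\|f\|=|c|$.

Let $B^{(N)}$ be the output of Algorithm~\ref{alg} for $\Lambda=\{-N,\dots,N\}$ and $\varepsilon=1/N$. By a diagonal argument, the indicator functions of these sets converge pointwise along a subsequence. The limit is the indicator of a set $B$, and $B\subset B^{(N)}$ for large $N$ in that subsequence because the sizes are uniformly bounded. Thus $|B|<R(s+3/2)$. For $f\in U$, the numbers $a_k=|\hat f(k)|^2$ are summable. Dominated convergence in \eqref{eq:regularized} gives
\begin{equation}\label{eq:domination}
\sum_{k\in B}\min(a_k,a_j)\geq s\,a_j\qquad(j\notin B).
\end{equation}

Let $|S|\leq s$. There is nothing to prove if $S\subset B$. Otherwise, choose $j\in S\setminus B$ with $a_j$ largest. Each element of $S\cap B$ contributes at most $a_j$ to \eqref{eq:domination}, so
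\[
\sum_{k\in B\setminus S}a_k\geq\big(s-|S\cap B|\big)a_j\geq|S\setminus B|\,a_j\geq\sum_{k\in S\setminus B}a_k .
\]
Adding the sum over $S\cap B$ to both sides completes the proof.
\end{proof}

Because the constant in Theorem~\ref{thm:one} is exactly one, nothing is lost when it is applied in $d$ successive directions.

\begin{theorem}\label{thm:upper}
Let $U_1,\dots,U_d\subset L^2(0,1)$ have dimension at most $R$, and let $B_i$ be the set given by Theorem~\ref{thm:one} for $U_i$. Then $|B_i|<R(s+3/2)$, and $\mathbb B=B_1\times\cdots\times B_d$ satisfies
\begin{equation}\label{eq:match}
\|F-P_{\mathbb B}F\|\leq E_s(F)\qquad\text{for every }F\in\mathcal U=U_1\otimes\cdots\otimes U_d .
\end{equation}
Moreover, every $u\in L^2([0,1]^d)$ satisfies
\begin{equation}\label{eq:target}
\|u-P_{\mathbb B}u\|\leq E_s(u)+2\operatorname{dist}(u,\mathcal U).
\end{equation}
\end{theorem}

\begin{proof}
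Fix $F\in\mathcal U$ and an $s$-grid $\mathbb S$. For $0\leq i\leq d$, put
\[
\mathbb K^{(i)}=B_1\times\cdots\times B_i\times S_{i+1}\times\cdots\times S_d .
\]
For $i\geq1$, expand $F$ in a Fourier series in all variables except $x_i$. Each coefficient $F_{\bm k'}$ is a function in $U_i$. Summing over $\bm k'\in\prod_{l<i}B_l\times\prod_{l>i}S_l$, we obtain
\[
\|P_{\mathbb K^{(i)}}F\|^2=\sum_{\bm k'}\|P_{B_i}F_{\bm k'}\|^2
\geq\sum_{\bm k'}\|P_{S_i}F_{\bm k'}\|^2=\|P_{\mathbb K^{(i-1)}}F\|^2 .
\]
Since $\mathbb K^{(0)}=\mathbb S$ and $\mathbb K^{(d)}=\mathbb B$, this proves \eqref{eq:match}. For general $u$, it follows that
\[
\|u-P_{\mathbb B}u\|\leq\|u-F\|+\|F-P_{\mathbb S}F\|\leq2\|u-F\|+\|u-P_{\mathbb S}u\| .
\]
Taking the infimum over $F$ and $\mathbb S$ gives \eqref{eq:target}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together establish \eqref{eq:main}. When $u$ is the solution of a differential equation, the last term of \eqref{eq:target} involves its distance from the whole space $\mathcal U$. This distance is at most the error of the preliminary network and can be much smaller. The selected grid is therefore accurate whenever $u$ is well approximated by an $s$-grid and the learned components span suitable spaces, even if the network combines them incorrectly.

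\begin{remark}[Computation]
For functions sampled at $\mathcal N$ points per direction, the vectors $v_k$ are obtained from the component DFTs by orthonormalization, and $|\Lambda|=\mathcal N$. Each update of Algorithm~\ref{alg} needs $O(\mathcal N)$ evaluations of $\Phi$. Each evaluation is a convex minimization in $\log w$, because $\det G_B(w)$ is a polynomial with nonnegative coefficients by the Cauchy--Binet formula. Thus $O(ds\mathcal N^2)$ convex problems suffice, assuming they are solved exactly. Keeping $\varepsilon$ fixed in the preceding proofs gives $\|P_{\mathbb B}F\|^2\geq Q_s(F)-d\varepsilon\|F\|^2$ in the discrete norm.
\end{remark}

\begin{remark}[Real networks]
The proofs use only orthonormality of the $\varphi_k$ and $\varphi_0=1$, and all examples have real coefficients. The results therefore hold for real networks in the sine--cosine basis. They also hold for real networks when the pair $\pm k$ counts as one frequency. In that case, use $\sqrt2\cos(2\pi kx)$ with $k\geq1$ in the examples, and use the vectors $v_0,\sqrt2v_1,\sqrt2v_2,\dots$ in Theorem~\ref{thm:one}.
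\end{remark}

\section{Examples at the Budget $RM$}\label{sec:examples}

We finally return to the budget of the top-$M$ rule. All numbers in this section follow from the proved bounds; no networks were trained.

\begin{corollary}\label{cor:budget}
Let $M\geq3$, and let $r$, $R$, $d$ and $q$ be as in Theorem~\ref{thm:lower}. Among component-wise rules with budget $RM$, one matches $(M-2)$-grids and none matches $M$-grids. For $s>M$, the largest fraction of energy that such a rule can guarantee to retain, over all networks with spectrum in an $s$-grid, lies between
\[
\Big(\frac{M-2}s\Big)^d\qquad\text{and}\qquad\Big(\frac Ms\Big)^q .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $M-2$ in place of $s$, and Theorem~\ref{thm:lower}(i) with $M$ in place of $s$. The latter applies because $RM\leq R(M+1)-2$. Theorem~\ref{thm:lower}(ii) gives the upper bound on the retained fraction. For the lower bound, start from an $s$-grid containing the spectrum. In each direction in turn, keep the $M-2$ slices of largest remaining energy. This shows that $Q_{M-2}(F)\geq((M-2)/s)^d\|F\|^2$, and the first assertion applies.
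\end{proof}

The margins in Lemma~\ref{lem:tree} are small, but the failure to match $M$-grids can be substantial when $R>M$. Take disjoint sets $I_0,\dots,I_R$ of size $M$, and put $g_\alpha=\sum_{k\in I_\alpha}\varphi_k$. Use $g_1-g_0,\dots,g_R-g_0$ as the CP components in direction $1$. A rule with budget $RM$ omits a frequency from some $I_\alpha$. Constant components in the other directions can then produce
\[
F(\bm x)=g_\alpha(x_1)-\frac1R\sum_{\beta\neq\alpha}g_\beta(x_1),
\]
since the coefficients in this combination sum to zero. Here $\|F-P_{\mathbb B}F\|\geq1$, while keeping $I_\alpha$ gives $E_M(F)^2\leq M/R$. Therefore
\begin{equation}\label{eq:ratio}
\|F-P_{\mathbb B}F\|\geq\sqrt{R/M}\;E_M(F).
\end{equation}

For comparison, we derive the bound by peeling mentioned in the introduction. By \cite[Theorem~4.2]{mo}, a finite family of vectors in $\mathbb C^R$ has a subfamily $T$ of size at most $2R-1$ that represents each remaining vector with coefficients of Euclidean norm at most one. Hence $\sum_{k\in T}a_k\geq a_j$, and so $\sum_{k\in T}\min(a_k,a_j)\geq a_j$, for each remaining $j$. Removing $s$ such subfamilies in succession gives \eqref{eq:domination} with at most $(2R-1)s$ elements.

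Table~\ref{tab} compares the guarantees for $R=100$ and $M=5,10,50$, which are values used in the experiments of \cite{hqy}.

\begin{table}[ht]
\centering
\caption{Guarantees for CP networks of rank $100$ with budget $100M$, in any dimension $d\geq2$.}\label{tab}
\begin{tabular}{lccc}
\hline
$M$ & 5 & 10 & 50\\
\hline
Grid side matched by the top-$M$ rule, see \eqref{eq:toy} & none & none & none\\
Grid side guaranteed by maximum-volume peeling & 2 & 5 & 25\\
Grid side guaranteed by Theorem~\ref{thm:upper} & 3 & 8 & 48\\
Grid side that no component-wise rule matches & 5 & 10 & 50\\
Lower bound \eqref{eq:ratio} on the worst error ratio at that side & 4.47 & 3.16 & 1.41\\
\hline
\end{tabular}
\end{table}

The first row follows by splitting the second rank-one term of the network in Subsection~\ref{sec:top} into $99$ equal terms, which leaves the selected set $B_1$ unchanged.

\section{Conclusion}\label{sec:conclusion}

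We have shown that deterministic component-wise selection needs $Rs+\Theta(R)$ frequencies per direction to match the best $s$-grid in $L^2$, for CP and TT networks of rank at least two in dimension at least three. The budget of the frequency-adaptive algorithm in \cite{hqy} is thus sufficient for grids of side $M-2$, once the frequencies are selected from the span of the components. No component-wise rule with that budget reaches side $M$, and beyond side $M$ the worst-case retained energy decays exponentially with the dimension.

The two sides of \eqref{eq:main} still differ by about $R/2$, so the case $s=M-1$ is not settled in general. For $s=1$, the lower bound agrees with the maximum-volume bound of \cite{mo}. We do not know whether it is attained for every $s$. Algorithm~\ref{alg} is also more expensive than sorting coefficients, and its effect on the accuracy of retrained networks has yet to be tested.

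\end{document}
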